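# The Largest Sets on Which the Uniform Empirical Process Has a Bounded Lipschitz-½ Modulus

Claude

*Autonomous unpublished manuscript*

**Summary.** Mason, Shorack and Wellner found the rate at which the Lipschitz-½ modulus of the uniform empirical process $U_n$, taken over increments of length at least $a_n$, tends to infinity. We ask how much of $[0,1]$ can be retained if the modulus is to stay below a constant $K$. The retained set may depend on the sample in any way. When $n^{-1-o(1)}\le a_n\le(\log n)^{-c}$ for some $c>0$, the supremum of the measures of such sets is almost surely $a_n^{\theta(K)+o(1)}$, where $0<\theta(K)<\frac12$. We prove that
$$\tfrac12-\theta(K)\asymp K^{1/2}\quad(K\to0),\qquad \theta(K)\asymp Ke^{-K^2/2}\quad(K\to\infty).$$
The number $1-\theta(K)$ is also the largest Hausdorff dimension of a set on which Brownian motion is Lipschitz-½ with constant $K$.

## 1. Introduction

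Let $\Gamma_n$ be the empirical distribution function of the first $n$ terms of an independent uniform $(0,1)$ sequence, and put $U_n(t)=n^{1/2}(\Gamma_n(t)-t)$. For a bounded Borel function $x$ on $[0,1]$, a Borel set $E\subset[0,1]$ and $0<a<1$, define
$$\tilde\omega(x;a,E)=\sup\{|x(t)-x(s)|/(t-s)^{1/2}:\ s,t\in E,\ t-s\ge a\},$$
with $\sup\emptyset=0$. Building on Stute [15], Mason, Shorack and Wellner [12, Theorem 2] proved that
$$\tilde\omega(U_n;a_n,[0,1])\sim(2\log(1/a_n))^{1/2}\quad\text{a.s.}\tag{1}$$
if $a_n\downarrow0$, $na_n\uparrow\infty$, and $\log\log n\ll\log(1/a_n)\ll na_n$. They also treated $a_n=c(\log n)/n$, somewhat shorter intervals, and $a_n=(\log n)^{-c}$.

The constant in (1) is exact, but large increments occur only at exceptional locations (see Deheuvels and Mason [7]). One may therefore hope to remove the logarithm by discarding part of $[0,1]$. With $|E|$ denoting Lebesgue measure, the limit of such an improvement is
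$$M(x;a,K)=\sup\{|E|:\tilde\omega(x;a,E)\le K\}.$$
We study $M(U_n;a_n,K)$ under the conditions
$$\liminf_{n\to\infty}\frac{\log(1/a_n)}{\log\log n}>0,\qquad \limsup_{n\to\infty}\frac{\log(1/a_n)}{\log n}\le1.\tag{2}$$
These include all four ranges of [12, Theorem 2] and require no monotonicity.

The closest earlier results concern Brownian motion $W$. Its level sets have dimension $\frac12$. In answer to questions of Kahane and Katznelson [9], Balka and Peres [3] showed that $W$ is not $\alpha$-Hölder on any set of larger Hausdorff dimension when $\alpha>\frac12$. Angel, Balka, Máthé and Peres [1] extended this to box dimension. Bass and Burdzy [4] showed that the supremum of the local times of $W$ over a ball of $\alpha$-Hölder curves is finite for $\alpha>\frac12$ and infinite for $\alpha<\frac12$.

Our question lies at the critical exponent $\alpha=\frac12$, where the answer depends on the Hölder constant $K$. Slow points give sets whose dimension tends to 1 as $K\to\infty$ (Perkins [13]), but there are none for $K<1$ (Davis [6], Greenwood and Perkins [8]). We know of no earlier upper bound below 1 for the dimension of an arbitrary such set.

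Section 2 proves that $M(U_n;a_n,K)=a_n^{\theta(K)+o(1)}$ a.s. under (2). Section 3 shows that the level-set exponent $\frac12$ can be beaten for every $K>0$, and that the best gain is of order $K^{1/2}$ for small $K$. Section 4 shows that slow points give the best order of $\theta(K)$ for large $K$. Section 5 identifies $1-\theta(K)$ as a maximal Hausdorff dimension. Four auxiliary inequalities are proved in the appendix.

Throughout, $c,C,c_1,C_1,\dots$ are positive absolute constants unless stated otherwise, and $C_K$ may depend on $K$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $B$ for a Brownian bridge.

## 2. A Strong Limit Theorem for the Restricted Modulus

**Theorem 1.** *There is a nonincreasing function $\theta:(0,\infty)\to[0,1]$ such that, for every $K>0$ and every sequence satisfying (2),*
$$\lim_{n\to\infty}\frac{\log M(U_n;a_n,K)}{\log a_n}=\theta(K)\quad a.s.$$

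We compare $M$ with the time spent near a curve. Let $H_K$ be the class of $f:\mathbb R\to\mathbb R$ with $|f(t)-f(s)|\le K|t-s|^{1/2}$ for all $s,t$. For an interval $I$ put
$$V_I(x;\eta)=\sup_{f\in H_K}|\{t\in I:|x(t)-f(t)|\le\eta\}|,\qquad V=V_{[0,1]}.$$
By the Arzelà–Ascoli theorem and Fatou's lemma, $V$ is upper semicontinuous in $x$ under bounded a.e. convergence. Hence the random quantities $V$ below are measurable. Since $H_K$ is invariant under addition of constants,
$$V_I(x;\eta)\le\lceil\eta/\eta'\rceil V_I(x;\eta'),\qquad V(x;\eta)\le V(y;\eta+\|x-y\|).\tag{3}$$
Let $w(x;a)=\sup\{|x(t)-x(s)|:s,t\in[0,1],\ |t-s|\le a\}$. For $0<\varepsilon<\frac12$ and small $a$, the Gaussian tail bound gives
$$P(w(W;a)>a^{1/2-\varepsilon})\le\exp(-a^{-\varepsilon}),\tag{4}$$
and the same holds for $B$.

**Inequality 1.** Let $0<a\le\frac12$ and $m=1+\lceil\log_4(1/a)\rceil$.

(i) For each $f\in H_K$ there is $g\in H_K$ with $\|g-f\|\le mK\sqrt a$ and
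$$|g(t)-g(s)|\le K|t-s|^{1/2}-K\sqrt a/8\qquad\text{for }a\le|t-s|\le1.$$

(ii) For each bounded Borel function $x$,
$$\frac{V(x;\sqrt a)}{C_K\log(1/a)}\le M(x;a,K)\le V\big(x;w(x;a)+K\sqrt a\big).$$

**Inequality 2.** There is a nonincreasing function $\theta=\theta(K)\in[0,1]$ with the following property. For each $K,\varepsilon>0$ there is $\delta>0$ such that, for all small $a$, outside an event of probability $\exp(-a^{-\delta})$,
$$a^{\theta+\varepsilon}\le V(W;\sqrt a)\le a^{\theta-\varepsilon}.$$
The same holds for $V(B;\sqrt a)$ and for $M(W;a,K)$.

By the Borel–Cantelli lemma, along every geometric sequence $\eta_k\downarrow0$,
$$V(W;\eta_k)=\eta_k^{2\theta+o(1)}\quad\text{a.s.}\tag{5}$$

*Proof of Theorem 1.* By Komlós, Major and Tusnády [10] (see also [5]), we may assume that there is a Kiefer process $\mathbb K$ such that the bridges $B_u=u^{-1/2}\mathbb K(\cdot,u)$ satisfy
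$$\|U_n-B_n\|=O(n^{-1/2}\log^2n)\quad\text{a.s.}\tag{6}$$
Fix $0<\varepsilon<\frac12$. For integers $k,l\ge1$ and $0\le i<2^k$, put $a=2^{-k}$ and $u=2^l(1+ia)$. Call $(k,l,i)$ good if
$$a^{\theta+\varepsilon}\le V(B_u;\sqrt a)\le a^{\theta-\varepsilon},\qquad w(B_u;a)\le a^{1/2-\varepsilon},\qquad\|B_u\|\le a^{-\varepsilon},$$
$$\sup_{0\le v\le2^la}\|\mathbb K(\cdot,u+v)-\mathbb K(\cdot,u)\|\le a^{-\varepsilon}(2^la)^{1/2}.$$
Use Inequality 2, (4), Lévy's maximal inequality and $P(\|B\|>y)\le2e^{-2y^2}$. They show that, for some $\delta>0$ and large $k$, a triple fails to be good with probability at most $\exp(-2^{\delta k})$. For any fixed $\gamma>0$ these probabilities are summable over the triples with $k\ge\gamma\log l$. So almost surely only finitely many such triples fail.

Given $n$, choose the triple with $a\le a_n<2a$ and $u\le n<u+2^la$. By the first condition in (2), it is good for all large $n$. Then
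$$\|B_n-B_u\|\le2^{-l/2}\|\mathbb K(\cdot,n)-\mathbb K(\cdot,u)\|+a\|B_u\|\le2a^{1/2-\varepsilon}.$$
By the second condition in (2), the error in (6) is $o(a^{1/2-\varepsilon})$. Thus eventually
$$\|U_n-B_u\|\le3a^{1/2-\varepsilon},\qquad w(U_n;a_n)\le8a^{1/2-\varepsilon}.$$
Inequality 1(ii) and (3) now place $M(U_n;a_n,K)$ within a factor $C_Ka^{-\varepsilon}\log(1/a)$ of $V(B_u;\sqrt a)$. Let $\varepsilon\downarrow0$ along a sequence. □

## 3. The Exponent for Small $K$

**Theorem 2.** *For $0<K\le1$,*
$$cK^{1/2}\le\tfrac12-\theta(K)\le CK^{1/2}.$$

The square root arises as follows. Within $H_K$, a curve can be moved by about $K\sqrt r$ on an interval of length $r$. If $W$ meets the curve there, this changes the local time by a random fraction of order $\sqrt K$. We show that such a gain can be collected at every scale, and that no larger gain is possible.

Both halves of the proof use a union bound over trees of intervals. A *subtree* contains the root and the parent of each of its other vertices. The $b$-ary tree has at most $\binom{bn}{n}\le(eb)^n$ subtrees with $n$ vertices. We also need an estimate for a single interval. Let $\ell(X)$ be the local time at 0 of a semimartingale $X$ during $[0,1]$.

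**Inequality 3.** There are absolute constants $\kappa_0\in(0,\frac13]$ and $p_0,c_1>0$ such that the following holds. Let $X_t=z+W(t)+\beta t$ with $|\beta|\le1$, and let $b(t)=\kappa\min(t,1-t)$ with $0<\kappa\le\kappa_0$. Then $Ee^{\ell(X)}\le C$. If $|z|\le1$, then
$$P(\ell(X)\ge1)\ge p_0,\qquad P\big(\ell(X-b)-\ell(X)\ge c_1\sqrt\kappa\big)\ge p_0.$$

*Proof of Theorem 2: the upper bound.* Let $\mathcal D_k$ be the partition of $[0,1]$ into intervals of length $4^{-k}$, and let $t_I$ be the left endpoint of $I$. Put $\delta_k=K2^{-k}$. For $f\in H_K$ and $I\in\mathcal D_k$, let $Q_I(f)$ be the bin $[i\delta_k,(i+1)\delta_k)$, $i\in\mathbb Z$, containing $f(t_I)$. Define
$$\Lambda_k(f)=\delta_k^{-1}\sum_{I\in\mathcal D_k}|\{t\in I:W(t)\in Q_I(f)\}|,$$
and let $\Lambda_k=\sup_f\Lambda_k(f)$ and $\Lambda_k^*=\max(1,\Lambda_0,\dots,\Lambda_k)$. Translating $f$ by multiples of $\delta_k$ gives
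$$\sum_{I\in\mathcal D_k}|\{t\in I:|W(t)-f(t_I)|\le y\}|\le5y\Lambda_k\qquad(y\ge\delta_k).\tag{7}$$

Call $I\in\mathcal D_k$ *active* for $f$ if $|W(t)-f(t_I)|\le4\delta_k$ for some $t\in I$. The parent of an active interval is active, because $4\delta_{k+1}+\delta_k\le4\delta_k$. So the active intervals of levels at most $k$, if there are any, form a subtree. Let $n_k(f)$ be its size and put $n_k=\sup_fn_k(f)$. We first show that a.s.
$$n_k\le C2^k\Lambda_k^*\quad\text{for all large }k.\tag{8}$$

The variables $Y_I=2^k\operatorname{osc}_IW$, $I\in\mathcal D_k$, are independent and satisfy $Ee^{Y_I}\le C$. Markov's inequality, the count of subtrees and the Borel–Cantelli lemma give a constant $C_1$ such that, a.s. for large $k$,
$$\sum_{I\in\mathcal T\cap\mathcal D_k}Y_I\le C_1(\#\mathcal T+k)\qquad\text{for every subtree }\mathcal T.$$
Hence at most $(n_k(f)+k)/10$ active intervals of level $k$ have $Y_I>10C_1$. Throughout each of the others, $|W-f(t_I)|\le(10C_1+4)2^{-k}$. By (7), these others number at most $C2^k\Lambda_k$. It follows that
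$$n_k\le\tfrac{10}9n_{k-1}+C2^k\Lambda_k^*$$
for large $k$. Since $\frac{10}9<2$, iteration gives (8).

Next we compare $\Lambda_{k+1}(f)$ with $\Lambda_k(f)$. For $J\in\mathcal D_{k+1}$ with parent $I$, set
$$\varphi_J(y)=\int_{-\infty}^y\Big(\delta_{k+1}^{-1}1_{Q_J(f)}-\delta_k^{-1}1_{Q_I(f)}\Big).$$
Then $|\varphi_J|\le1$, and $\varphi_J$ vanishes at distances greater than $3\delta_k/2$ from $f(t_I)$. In particular, a primitive of $\varphi_J$ has oscillation at most $3\delta_k$. Itô's formula gives
$$\Lambda_{k+1}(f)-\Lambda_k(f)=\sum_J\int_J\varphi_J'(W)\,dt\le24\delta_kn_k+2Z,\qquad Z=-\sum_J\int_J\varphi_J(W)\,dW,\tag{9}$$
where $J$ runs over the children of the active intervals of level $k$. By (7), the quadratic variation satisfies $\langle Z\rangle\le10\delta_k\Lambda_k$.

To interpret and bound $Z$ for all $f$ at once, note that it is determined by a labelled tree $\sigma$. This consists of the active subtree and the children of its level-$k$ vertices, each labelled by its bin. Given the label of a parent, a child has at most seven possible labels. If the root is active and $k$ is large, the root label lies in $[-k,k]$. So it suffices to consider, for each size $n$ of the active subtree, at most $(2k/K)C^n$ deterministic labelled trees.

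For each of these, $Z_\sigma$ is an ordinary stochastic integral, and for $\lambda,y>0$,
$$P\big(\lambda Z_\sigma-\lambda^2\langle Z_\sigma\rangle/2>y\big)\le e^{-y}.$$
Take $\lambda=2^k/\sqrt K$ and $y=C_2(n+k)$, with $C_2$ large, and sum over $\sigma$, $n$ and $k$. Almost surely, for large $k$ and every $f$, we obtain
$$Z\le5\sqrt K\Lambda_k+C_2\sqrt K\,2^{-k}(n_k+k).$$
Together with (8) and (9), this gives $\Lambda^*_{k+1}\le(1+C\sqrt K)\Lambda_k^*$ for large $k$. Finally, (7) implies
$$V(W;\delta_k)\le10\delta_k\Lambda_k=O\big(2^{-k}(1+C\sqrt K)^k\big).$$
Comparison with (5) gives $\theta\ge\frac12-C\sqrt K$.

*The lower bound.* Since $\theta$ is nonincreasing, we may assume that $\kappa=K/3\le\kappa_0$. Let $R$ be a large even integer, to be fixed independently of $K$. Now let $\mathcal D_k$ consist of the closed grid intervals of length $R^{-2k}$ in $[0,1]$. For $J\in\mathcal D_k$, $k\ge1$, define the tent
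$$b_J(t)=\kappa R^k\operatorname{dist}(t,J^c).$$
Any finite sum $f$ of distinct tents belongs to $H_K$, because
$$|f(t+h)-f(t)|\le\kappa\sum_{k\ge1}\min(R^kh,R^{-k}/2)\le3\kappa\sqrt h.$$
For such $f$, let $L_J(f)$ be the local time at 0 of $W-f$ during $J$. Put $L=L_{[0,1]}$ and $\Delta_J(f)=L_J(f+b_J)-L_J(f)$. There are only countably many such $f$, so these quantities are defined simultaneously.

Start with $f_0=0$, and declare the root active. Given $f_k$, call $J\in\mathcal D_{k+1}$ active if $|W-f_k|\le R^{-k-1}$ somewhere on $J$. Obtain $f_{k+1}$ by adding $b_J$ on every active $J$ with $\Delta_J(f_k)>0$. Then $\ell_k=L(f_k)$ is nondecreasing, and $\ell_0>0$ a.s.

The parent of an active interval is active, since $\|f_k-f_{k-1}\|\le R^{-k}/2$. Let $n_k$ count the active intervals of levels at most $k$. Then $f_k$ is determined by a subtree with $n_k$ vertices, each marked to show whether its tent was added. There are at most $(2eR^2)^n$ marked subtrees with $n$ vertices.

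Fix a deterministic sum $f$ of distinct tents of levels at most $k$, and put $\rho=R^{-k-1}$. Say that $J\in\mathcal D_{k+1}$ is *counted* if $|W-f|\le\rho$ somewhere on $J$. Let $N$ be the number of counted intervals, and let $G$ be the sum of $\Delta_J(f)^+$ over them. We claim that, for $y\ge1$, with probability at least $1-5e^{-y}$,
$$\frac{L(f)}\rho\le C_3(N+y),\qquad N\le C_3\Big(\frac{L(f)}\rho+y\Big),\qquad N\le C_3\Big(\frac G{\rho\sqrt\kappa}+y\Big),\tag{10}$$
where $C_3\ge1$ does not depend on $R$ or $\kappa$.

On each $J\in\mathcal D_{k+1}$ the function $f$ is linear, with slope at most $2\kappa R^k\le1/\rho$ in absolute value. So Inequality 3 applies after Brownian scaling. List these intervals in order as $J_1,J_2,\dots$. Let $A_i$ be the event that $J_i$ is counted, and on $A_i$ let $\tau_i$ be the first time in $J_i$ at which $|W-f|\le\rho$.

The strong Markov property at $\tau_i$ shows that $\exp(L_{J_i}(f)/\rho-C1_{A_i})$ has conditional expectation at most 1, given the past at the start of $J_i$. Multiplying over $i$ and applying Markov's inequality gives the first bound in (10).

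For the other two bounds, let $A_i'$ be, respectively, the event
$$\{L_{J_{i+1}}(f)\ge\rho\}\qquad\text{or}\qquad A_{i+1}\cap\{\Delta_{J_{i+1}}(f)\ge c_1\rho\sqrt\kappa\}.$$
On $A_i$, given the past at $\tau_i$, there is probability at least $c$ that $|W-f|\le\rho$ at the end of $J_i$. By Inequality 3, the conditional probability of $A_i'$ is therefore at least $cp_0$. So for a small absolute $c_2>0$, the variable $\exp\{1_{A_i}(c_2-1_{A_i'})\}$ has conditional expectation at most 1, given the past at the start of $J_i$. Its value is known at the end of $J_{i+1}$. Multiplying separately over even and odd $i$, and omitting the last interval, we get
$$c_2(N-1)\le\sum_i1_{A_i'}+2y$$
with probability at least $1-2e^{-y}$. This proves (10).

Apply (10) to each marked subtree with $n$ vertices, taking $y=C_4(n+k)\log R$. For a large absolute $C_4$ the failure probabilities are summable. Thus a.s., for all large $k$, (10) holds for the random function $f_k$, with
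$$L(f_k)=\ell_k,\qquad N=n_{k+1}-n_k,\qquad G=\ell_{k+1}-\ell_k,\qquad y=y_k=C_4(n_k+k)\log R.$$
Choose $R$ so large that $1+C_3C_4\log R\le R/2$. The second bound in (10), the monotonicity of $\ell_k$ and $\ell_0>0$ give
$$\frac{n_{k+1}}{R^{k+1}\ell_{k+1}}\le\frac12\,\frac{n_k}{R^k\ell_k}+C_3+o(1).$$
Hence $y_k\le3C_3C_4R^k\ell_k\log R$ eventually. Fix $R$ large enough that this is at most $R^{k+1}\ell_k/(4C_3^2)$. The first and third bounds in (10) then give
$$N\ge\frac{3\ell_k}{4C_3\rho},\qquad\ell_{k+1}-\ell_k\ge\frac{\sqrt\kappa}{2C_3^2}\,\ell_k.$$

By Lévy's modulus of continuity, for large $k$ we have $|W-f_k|\le k\rho$ throughout each of the $N$ active intervals. So by (3),
$$kV(W;\rho)\ge\rho^2N\ge c\rho\ell_k,$$
and $\ell_k$ grows at least like $(1+c\sqrt\kappa)^k$. Comparison with (5) gives
$$\tfrac12-\theta\ge\frac{\log(1+c\sqrt\kappa)}{2\log R}\ge c\sqrt K.\qquad\square$$

## 4. The Exponent for Large $K$

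**Theorem 3.** *For $K\ge1$,*
$$cKe^{-K^2/2}\le\theta(K)\le CKe^{-K^2/2}.$$

The upper bound is the classical slow-point estimate, and we include a short proof. The lower bound must hold for all sets at once. It adapts the idea of mean porosity; see Koskela and Rohde [11].

Let $q$ be the least power of 2 with $q\ge\max(8,K^2)$, so that $K^2\le q\le8K^2$. Call a dyadic interval $I$ *steep* if it contains dyadic intervals $J<J'$ of length $|I|/q$, at distance at least $|I|/2$, such that
$$W(t)-W(s)>K(t-s)^{1/2}\qquad\text{for all }s\in J,\ t\in J'.$$

**Inequality 4.** For $K\ge1$, each dyadic interval is steep with probability at least $p=c_3K^3e^{-K^2/2}$.

*Proof of Theorem 3.* For the upper bound we may take $K\ge2$. The set
$$S=\{t\in[0,1]:|W(t+h)-W(t)|\le K\sqrt h\ \text{ for }a\le h\le1\}$$
satisfies $|S|\le M(W;a,K)$. Its expected measure is the probability that the stationary Ornstein–Uhlenbeck process $e^{u/2}W(e^{-u})$ remains in $[-K,K]$ for a time $T=\log(1/a)$.

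Let $P_T$ be the semigroup of this process killed on leaving $(-K,K)$. It is self-adjoint with respect to the standard normal law $\gamma$. The function $\phi(y)=\min\{1,K(K-|y|)^+\}$ satisfies
$$\int\phi^2d\gamma\ge\tfrac12,\qquad\tfrac12\int\phi'^2d\gamma\le CKe^{-K^2/2}.$$
The spectral theorem and Jensen's inequality give
$$E|S|\ge\int\phi\,P_T\phi\,d\gamma\ge\tfrac12\exp(-CTKe^{-K^2/2}).$$
On the other hand, $E|S|\le2a^{\theta-\varepsilon}$ for small $a$, by Inequality 2. This proves the upper bound.

For the lower bound, write $2q=2^m$ and decrease $c_3$ so that $mp\le1$ for all $K\ge1$. Put $a=2^{-k-1}$. Mark a dyadic interval of level $j<k$ if one of its halves is steep. Proceeding down from the root, *select* each marked interval that has no selected ancestor fewer than $m$ levels above it. Let $\nu(t)$ count the selected intervals containing $t$.

Suppose $\tilde\omega(W;a,E)\le K$. Then every selected $I$ contains a dyadic interval $I^\circ$, of length $2^{-m}|I|$, that is disjoint from $E$. We have
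$$\int_0^1\prod_{I\ni t,\ I\text{ selected}}\frac{1\{t\notin I^\circ\}}{1-2^{-m}}\,dt=1.$$
To see this, integrate out the factors from the finest level upward. The factor belonging to $I$ has mean 1 on $I$, and those of its selected ancestors are constant there. On $E$ the product equals $(1-2^{-m})^{-\nu(t)}$. Consequently
$$M(W;a,K)\le\exp(-kp/(20q))+|\{t:\nu(t)<kp/10\}|.\tag{11}$$

Fix a non-dyadic $t$. For each $j<k$, consider the half not containing $t$ of the level-$j$ interval containing $t$. These halves have disjoint interiors, so they are steep independently.

Form $\lfloor k/2m\rfloor$ disjoint groups of $2m$ consecutive levels. If a steep half occurs among the last $m$ levels of a group, then that group contributes at least 1 to $\nu(t)$. This has probability at least $1-(1-p)^m\ge mp/2$. Thus, for large $k$, $\nu(t)$ dominates a binomial variable with mean at least $kp/5$. Chernoff's bound gives
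$$P(\nu(t)<kp/10)\le e^{-kp/40}.$$
So the right side of (11) has expectation at most $2\exp(-kp/(20q))$. Inequality 2 now yields $\theta\log2\ge p/(20q)\ge cKe^{-K^2/2}$. □

Theorems 2 and 3, with monotonicity, show that $0<\theta(K)<\frac12$ for every $K>0$. They also give the following answer to the question raised by (1).

**Corollary.** *Assume (2), and put*
$$\omega_n^*(s)=\inf\{\tilde\omega(U_n;a_n,E):|E|\ge a_n^s\}.$$

(I) *If $s_n\to0$ with $s_n>0$, then $\omega_n^*(s_n)\to\infty$ a.s.*

(II) *If $0<s<\frac12$, then a.s. all limit points of $\omega_n^*(s)$ lie in a deterministic interval $[K_-(s),K_+(s)]\subset(0,\infty)$, where*
$$K_\pm(s)^2=2\log\tfrac1s+\log\log\tfrac1s+O(1)\quad(s\downarrow0),\qquad K_\pm(s)\asymp(\tfrac12-s)^2\quad(s\uparrow\tfrac12).$$

(III) *If $s\ge\frac12$, then $\omega_n^*(s)\to0$ a.s.*

*Proof.* By Theorem 1, eventually $\omega_n^*(s)\ge K$ if $s<\theta(K)$, and $\omega_n^*(s)\le K$ if $s>\theta(K)$. Take $K_-(s)=\sup\{K:\theta(K)>s\}$ and $K_+(s)=\inf\{K:\theta(K)<s\}$, and apply Theorems 2 and 3. □

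*Remark 1.* We have not found the value of $\theta(K)$ for any $K>0$. Nor do we know whether $(\frac12-\theta(K))/\sqrt K$ converges as $K\to0$, or $\theta(K)e^{K^2/2}/K$ as $K\to\infty$.

## 5. Lipschitz-½ Restrictions of Brownian Motion

**Theorem 4.** *Fix $K>0$. Almost surely, every set $A\subset[0,1]$ such that*
$$|W(t)-W(s)|\le K|t-s|^{1/2}\qquad(s,t\in A)\tag{12}$$
*has upper box dimension at most $1-\theta(K)$, and some compact set satisfying (12) has Hausdorff dimension $1-\theta(K)$.*

*Proof.* Put $d=1-\theta$. If (12) holds and $A\ne\emptyset$, the formula
$$f(t)=\inf_{s\in A}\{W(s)+K|t-s|^{1/2}\}\tag{13}$$
extends $W|_A$ to a member of $H_K$. So the $a$-neighbourhood of $A$ in $[0,1]$ has measure at most $V(W;w(W;a)+K\sqrt a)$. By (3), (5) and Lévy's modulus, this is at most $a^{\theta-o(1)}$ along dyadic $a$. This proves the first assertion.

For the construction, fix a small $\varepsilon>0$, and put $b=2^{-k}$ and $h=b^{1-\varepsilon}$. By Inequality 2 and (4), for large $k$, with probability at least $1-2^{-k^2}$,
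$$V(W;\sqrt h)\ge h^{\theta+\varepsilon},\qquad w(W;b)\le K\sqrt h/48.$$
Take a curve $f$ attaining at least half the supremum $V(W;\sqrt h)$, and take $g$ from Inequality 1(i) with $a=h$. By the pigeonhole principle, $W-g$ ranges over an interval of length $K\sqrt h/24$ on some set $F$ with
$$|F|\ge h^{\theta+\varepsilon}/(C_K\log(1/h)).$$
For large $k$ we also have $w(g;b)\le K\sqrt h/48$. So on the union of the closed dyadic intervals of length $b$ that meet $F$, the function $W-g$ ranges over an interval of length $K\sqrt h/8$.

Among these intervals choose at least $|F|/(3h)\ge b^{-(d-3\varepsilon)}$ at mutual distances at least $h$. By the property of $g$, the inequality in (12) holds whenever $s$ and $t$ lie in different chosen intervals.

Let $\varepsilon=\varepsilon_k\to0$ slowly enough that these conclusions remain valid, and put $r_k=2^{-k(k+1)/2}$. Apply them, after scaling, in each dyadic interval of length $r_{k-1}$. Since $\sum_k2^{-k^2}/r_{k-1}<\infty$, a.s. for all large $k$ every such interval contains $\lceil2^{k(d-3\varepsilon_k)}\rceil$ chosen subintervals of length $r_k$.

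Start from one interval of a sufficiently late generation and iterate. This defines a compact set $A$. Any two distinct points of $A$ lie in different children of a common interval, so (12) holds. Dividing mass equally among children gives mass $r_k^{d+o(1)}$ to each interval of generation $k$. Since $\log r_{k+1}/\log r_k\to1$, the mass distribution principle gives $\dim_HA\ge d$. □

## 6. Appendix

*Proof of Inequality 1.* For $1\le j\le m$, let $f_j(t)$ be the average of $f$ over $[t,t+4^ja]$. Then
$$f_j\in H_K,\qquad\|f_j-f\|\le2^jK\sqrt a,\qquad|f_j'|\le K/(2^j\sqrt a).$$
The convex combination $g=2^{-m}f+\sum_{j=1}^m2^{-j}f_j$ belongs to $H_K$ and satisfies $\|g-f\|\le mK\sqrt a$.

If $h=|t-s|\in[a,1]$, choose $1\le j\le m$ with $4^{j-2}a\le h\le4^{j-1}a$. Then $|f_j(t)-f_j(s)|\le K\sqrt h/2$. Hence
$$|g(t)-g(s)|\le K\sqrt h-2^{-j-1}K\sqrt h\le K\sqrt h-K\sqrt a/8,$$
which is (i).

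On the set $\{|x-f|\le\sqrt a\}$ we have $|x-g|\le(1+mK)\sqrt a$. Split this set into at most $C_K\log(1/a)$ pieces, on each of which $x-g$ ranges over an interval of length $K\sqrt a/8$. By (i), every piece $E$ satisfies $\tilde\omega(x;a,E)\le K$. This gives the first bound in (ii).

Conversely, suppose $\tilde\omega(x;a,E)\le K$. Take a maximal subset $A$ of $E$ with mutual distances at least $a$, and extend $x|_A$ to $f\in H_K$ as in (13). Every point of $E$ is within $a$ of $A$, so $|x-f|\le w(x;a)+K\sqrt a$ on $E$. □

*Proof of Inequality 2.* Put $X(T)=V_{[0,T]}(W;1)$ and $\mu(T)=EX(T)\in(0,T]$. By scaling, $V(W;\sqrt a)$ has the law of $aX(1/a)$.

We first use a stopping argument of the kind found in [1, Lemma 6.5] and [2]. The process $X$ is adapted, continuous and nondecreasing, and $V_I$ is subadditive in $I$. Stopping when $X$ reaches $y$ gives
$$P(X(T)\ge y+z)\le P(X(T)\ge y)\,P(X(T)\ge z).$$
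With Markov's inequality this yields
$$P(X(T)\ge2j\mu(T))\le2^{-j},\qquad j=1,2,\dots\tag{14}$$
So $(EX(T)^3)^{1/3}\le C\mu(T)$, and the Paley–Zygmund inequality gives
$$P(X(T)\ge\mu(T)/2)\ge c.\tag{15}$$

Let $S\ge1$, let $T\ge2$ be an integer, and divide $[0,ST]$ into $T$ intervals $I_j$ of length $S$. Put
$$Y=\big\lceil1+K+S^{-1/2}\max_j\operatorname{osc}_{I_j}W\big\rceil.$$
If $f\in H_K$ and $|W-f|\le1$ somewhere on $I_j$, then $|W-f|\le Y\sqrt S$ throughout $I_j$. By (3), there are at most $YX'$ such indices $j$, where $X'=S^{-1}V_{[0,ST]}(W;\sqrt S)$ has the law of $X(T)$. Therefore
$$X(ST)\le Y\,X'\max_jV_{I_j}(W;1).$$
By Gaussian tails and (14), the $L^3$ norms of the three factors are at most $C_K\log T$, $C\mu(T)$ and $C\mu(S)\log T$. Hölder's inequality gives
$$\mu(ST)\le C_K(\log T)^2\mu(T)\mu(S).$$
Iterating and using the monotonicity of $\mu$, we obtain for each integer $T\ge2$
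$$\limsup_{u\to\infty}\frac{\log\mu(u)}{\log u}\le\frac{\log\{C_K(\log T)^2\mu(T)\}}{\log T}.$$
Taking the limit inferior in $T$ shows that $d=\lim\log\mu(T)/\log T$ exists. It lies in $[0,1]$ and is nondecreasing in $K$. Set $\theta=1-d$.

Let $0<\varepsilon<1$ and let $T$ be large. By (14), $P(X(T)>T^{d+\varepsilon})\le\exp(-T^{\varepsilon/2})$. Also, $[0,T]$ contains $\lfloor T^{\varepsilon/2}\rfloor$ nonoverlapping intervals $I$ of length $T^{1-\varepsilon/2}$. By (15), each independently satisfies $V_I(W;1)\ge T^{d-\varepsilon}$ with probability at least $c$. Thus
$$P(X(T)<T^{d-\varepsilon})\le(1-c)^{\lfloor T^{\varepsilon/2}\rfloor}.$$
This proves the assertion for $V(W;\sqrt a)$ and, by scaling, for $V_{[0,1/2]}(W;\sqrt a)$.

On $[0,\frac12]$ the law of $B$ has density at most $\sqrt2$ with respect to that of $W$. Time reversal and
$$V_{[0,1/2]}\le V\le V_{[0,1/2]}+V_{[1/2,1]}$$
give the assertion for $B$. The assertion for $M(W;a,K)$ follows from Inequality 1(ii), (3) and (4). □

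*Proof of Inequality 3.* Tanaka's formula gives
$$\ell(X)\le2+|W(1)|+\Big|\int_0^1\operatorname{sgn}(X)\,dW\Big|.$$
The integral is standard normal, so $Ee^{\ell(X)}\le C$.

Let $|z|\le1$. For $\beta=0$, Lévy's identity gives $P(\ell(X)\ge1)\ge P(\max_{[0,1]}W\ge2)$. Girsanov's theorem and the Cauchy–Schwarz inequality give a uniform positive bound for $|\beta|\le1$.

Now put
$$D=\int_0^11\{0<X\le b\}\,dt,\qquad Z=\int_0^11\{0<X\le b\}\,dW.$$
Since $b(0)=b(1)=0$, subtracting two Tanaka formulas gives
$$\ell(X-b)-\ell(X)=2Z+2\beta D+\int_0^1\operatorname{sgn}(X-b)\,b'\,dt.\tag{16}$$
For $\frac14\le t\le\frac34$, the density of $X_t$ is bounded below on $[0,1]$ and $b(t)\ge\kappa/4$. So $ED\ge c\kappa$. The transition density over time $t$ is at most $(2\pi t)^{-1/2}$, so $ED^2\le C\kappa^2$.

Hence $EZ=0$ and $EZ^2\ge c\kappa$, while $EZ^4\le C\kappa^2$ by the Burkholder–Davis–Gundy inequality. It follows that $EZ^+=\frac12E|Z|\ge c\sqrt\kappa$. The Paley–Zygmund inequality gives $P(Z\ge c_1\sqrt\kappa)\ge c$ for a suitable $c_1$. The last two terms of (16) have $L^1$ norm at most $C\kappa$. Their sum therefore exceeds $c_1\sqrt\kappa$ in absolute value with probability at most $C\sqrt\kappa$. Taking $\kappa_0$ small completes the proof. □

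*Proof of Inequality 4.* We use a second moment argument in the manner of Pickands [14]. By scaling, take $I=[0,1]$. For $1\le i,j\le q/4$ put
$$s_i=i/q,\qquad t_j=1-j/q,\qquad Z_{ij}=\frac{W(t_j)-W(s_i)}{(t_j-s_i)^{1/2}},$$
and let $\lambda=K+5/K$. Let $A_{ij}$ be the event that $Z_{ij}>\lambda$ and that $W$ oscillates by at most $q^{-1/2}$ on each of
$$J=[s_i-1/q,s_i],\qquad J'=[t_j,t_j+1/q].$$
By independence, $P(A_{ij})\ge c\bar\Phi(\lambda)$, where $\bar\Phi$ is the normal tail.

Write $h=t_j-s_i\ge\frac12$. On $A_{ij}$, for $s\in J$ and $t\in J'$,
$$W(t)-W(s)>\lambda\sqrt h-2/K\ge K\sqrt h+\sqrt2/K\ge K(h+2/q)^{1/2}\ge K(t-s)^{1/2}.$$
So each $A_{ij}$ makes $I$ steep.

The correlation $r$ of $Z_{ij}$ and $Z_{i'j'}$ satisfies $1-r\ge(|i-i'|+|j-j'|)/(2q)$. Consider the sum of these two variables. Since $e^{y^2/2}\bar\Phi(y)$ is decreasing and $q\le8\lambda^2$,
$$P(A_{ij}\cap A_{i'j'})\le\bar\Phi\big(\lambda\sqrt{2/(1+r)}\big)\le\bar\Phi(\lambda)e^{-\lambda^2(1-r)/4}\le\bar\Phi(\lambda)e^{-(|i-i'|+|j-j'|)/64}.$$
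The sum over all pairs is thus at most $Cq^2\bar\Phi(\lambda)$. By the Cauchy–Schwarz inequality,
$$P\Big(\bigcup A_{ij}\Big)\ge cq^2\bar\Phi(\lambda)\ge cK^3e^{-K^2/2}.\qquad\square$$
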